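# A short proof of asymptotic normality for the $L_1$-norm kernel estimator of the conditional median under association

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $\{X_j,Y_j\}_{j\ge1}$ be a strictly stationary, positively or negatively associated process in $\mathbf R^d\times\mathbf R$. Lin and Li proved that the $L_1$-norm kernel estimator of the conditional median is asymptotically normal when the bandwidth satisfies $nh_n^d\to\infty$ and $nh_n^{d+2}\to0$. We give a short, self-contained proof that uses no blocking and no estimate of the variance of a sum. We assume local smoothness, bounded pair densities, and weighted summability of the autocovariances and of the cross-covariances in both time orders, all of which the original proof uses. Its further condition linking the bandwidth to the covariance tails is not needed.

*AMS subject classification:* primary 62G07; secondary 60F05

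*Keywords:* Association; Central limit theorem; Conditional median; Local median estimator

## 1. Introduction

Regression quantiles, which go back to Koenker and Bassett [8], offer a robust alternative to least squares. Let $\{X_j,Y_j\}_{j\ge1}$ be stationary, with $X_j=(X_{j1},\dots,X_{jd})\in\mathbf R^d$ and $Y_j\in\mathbf R$, and write $F(y|x)=P(Y_1\le y\,|\,X_1=x)$. The conditional median at a fixed point $x_0$ is
$$\theta(x_0)=\inf\{y:F(y|x_0)\ge \tfrac12\}.$$
Given a bandwidth $h_n$, put $K_j=I(\|X_j-x_0\|\le h_n)$, where $\|\cdot\|$ is the Euclidean norm, and $N_n=\sum_{j=1}^nK_j$. The $L_1$-norm kernel estimator is
$$\theta_n(x_0)=\inf\{y:F_n(y|x_0)\ge\tfrac12\},\qquad F_n(y|x_0)=\frac1{N_n}\sum_{j=1}^nK_jI(Y_j\le y).\tag{1.1}$$
It minimizes $\sum_jK_j|Y_j-y|$ over $y$. When $N_n=0$ it may be given any value.

For $\alpha$-mixing data, rates of convergence are due to Truong and Stone [15] and asymptotic normality to Zhou and Liang [16]. Lin and Li [9] obtained asymptotic normality under the following kind of dependence, introduced in [6,7].

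**Definition.** A family of real random variables is *associated* if $\operatorname{Cov}(G,H)\ge0$ whenever $G$ and $H$ are square integrable, coordinatewise nondecreasing functions of finitely many of its members. It is *negatively associated* if $\operatorname{Cov}(G,H)\le0$ for all such $G$ and $H$ that depend on disjoint subfamilies. For the process $\{X_j,Y_j\}$, these terms refer to the family of all coordinates $X_{jp}$, $Y_j$.

The proof in [9] has four parts: a law of large numbers for $N_n$, mean square estimates for smoothing the indicators, an asymptotic formula for the variance of a sum, and a decomposition into big and small blocks followed by Lindeberg's theorem. Blocks also appear in related work on regression, such as Masry [10] and, for quasi-associated data, Douge [5]. We know of no other proof of the theorem of [9].

Three observations allow all four parts to be dropped.

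1. The event $\{\theta_n(x_0)\le y\}$ is decided by the sign of a single sum whose terms are $0$ or $\pm1$. There is no denominator to estimate, and the characteristic function of one term is explicit.
2. Smoothing changes the normalized sum by $O((nh_n^{d+2})^{1/2})$ in $L_1$, by the triangle inequality alone. This is the quantity already assumed to vanish in order to remove the bias.
3. The terms are so rarely nonzero that the characteristic function can be factorized one observation at a time.

The tools behind these observations are known. Inverting the empirical distribution function is classical, and we take from [9] the idea of smoothing the two indicators, together with the widths $h_n^2$ and $h_n$. The covariance inequality of Lemma 1 and the telescoping of characteristic functions go back to Newman [12]; see also Birkel [2] and Bulinski [3]. Treating a kernel sum term by term, with short and long lags estimated separately, is the Lindeberg method of Rio [14] as developed by Coulon-Prieur and Doukhan [4]; see also Neumann [11]. The closest argument is that of Bardet, Doukhan, Lang and Ragache [1], who bound the same covariances of exponentials as in (3.2) below. Their application is to univariate density estimation with a Lipschitz kernel. Our contribution is to combine these tools with the first two observations into a short proof of the theorem of [9]. No result from these papers is used in the proof.

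Section 2 gives the assumptions and the theorem, Section 3 proves two lemmas, and Section 4 proves the theorem. We write $C$ for constants that may vary between occurrences but do not depend on $n$, on the time indices or on $\varepsilon$. For complex random variables, $\operatorname{Cov}(G,H)$ means $E(GH)-EG\,EH$.

## 2. Assumptions and main result

Let $U$ be a ball of positive radius centred at $x_0$, and let $L(1)$ be the volume of the unit ball of $\mathbf R^d$.

**A1.** (i) On $U$, the variable $X_1$ has a density $f$ with bounded partial derivatives, and $M_1^{-1}\le f\le M_1$.

(ii) For $y$ in a neighbourhood of $\theta(x_0)$, the derivative $f(y|x_0)=\partial F(y|x_0)/\partial y$ exists and satisfies $0<f(y|x_0)\le M_2$. For these $y$, and for $x\in U$ and $1\le p\le d$, we have $|\partial F(y|x)/\partial x_p|\le M_3$.

**A2.** For each $k\ge1$ the pair $(X_1,X_{k+1})$ has a density $f_{1,k}$, and
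$$\sup_{k\ge1}\ \sup_{x,x'\in U}|f_{1,k}(x,x')-f(x)f(x')|\le M_4 .$$

**A3.** (i) $h_n\to0$ and $nh_n^d\to\infty$.

(ii) The process $\{X_j,Y_j\}$ is strictly stationary, square integrable, and either associated or negatively associated. The sequences
$$\begin{aligned}
c_2(k)&=|\operatorname{Cov}(Y_1,Y_{k+1})|,\\
c_3(k)&=\sum_{p=1}^d\big\{|\operatorname{Cov}(Y_1,X_{k+1,p})|+|\operatorname{Cov}(X_{1p},Y_{k+1})|\big\},\\
c_4(k)&=\sum_{p,q=1}^d|\operatorname{Cov}(X_{1p},X_{k+1,q})|
\end{aligned}$$
satisfy
$$\sum_{k=1}^\infty k^{1+r/d}c_r(k)<\infty,\qquad r=2,3,4.\tag{2.1}$$

**Remark 1** (Comparison with the conditions of [9]).

(D1) Conditions A1, A2 and A3(i) are those of [9], with the bounds required only locally. Condition (2.1) corresponds to [9, (2.4)–(2.6)], where the exponents must be strictly larger than $1+r/d$.

(D2) The display [9, (2.5)] shows only $\operatorname{Cov}(Y_1,X_{ip})$, but the proof there applies it to $\operatorname{Cov}(X_{1p},Y_i)$ as well; see [9, (3.21)], and likewise [9, (4.19)]. We therefore read it as a condition on both time orders, and the definition of $c_3$ makes this explicit. We make no claim when only one order is controlled.

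(D3) Condition A3(iii) of [9] asks for small-block lengths $s_n=o((nh_n^d)^{1/2})$ beyond which the covariance tails are negligible against certain powers of $h_n$. We omit it. The next example shows that this enlarges the scope of the theorem.

**Example 1.** Let the $X_j$ be i.i.d. standard normal vectors. Independently, let $\{Y_j\}$ be a stationary Gaussian sequence with $\operatorname{Cov}(Y_1,Y_{k+1})=\rho^k$ for $k\ge0$, where $0<\rho<1$. The process is associated by Pitt's theorem [13] that nonnegatively correlated jointly Gaussian variables are associated. With $h_n^d=n^{-1}\log n$, Conditions A1–A3 hold and $nh_n^{d+2}\to0$. However, for every $s_n=o((\log n)^{1/2})$,
$$h_n^{-d-2}\sum_{j\ge s_n}|\operatorname{Cov}(Y_1,Y_j)|\ge h_n^{-d}\rho^{s_n}=n^{1-o(1)},$$
so [9, (2.9)] fails.

**Theorem 1.** *If A1–A3 hold and $nh_n^{d+2}\to0$, then*
$$(nh_n^d)^{1/2}\big(\theta_n(x_0)-\theta(x_0)\big)\xrightarrow{d}N(0,\sigma^2),\qquad \sigma^2=\frac1{4L(1)f(x_0)f^2(\theta(x_0)|x_0)}.\tag{2.2}$$

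**Remark 2.** With the reading in (D2), this contains Theorem 1 of [9] and its version for negative association [9, Remark 2]. The value of $\sigma^2$ is the one given by the normalization in [9, (3.15) and (4.4)].

## 3. Two lemmas

From now on we write
$$h=h_n,\qquad b=(nh^d)^{1/2},$$
and take $n$ so large that $h<1$ and the window $\{x:\|x-x_0\|\le h\}$ lies inside $U$. The first lemma is the standard covariance inequality for associated variables, with its standard proof.

**Lemma 1.** *Let $I$ and $J$ be disjoint finite sets, and let $\{Z_k:k\in I\cup J\}$ be square integrable and either associated or negatively associated. Let $G=G(Z_k,k\in I)$ and $H=H(Z_k,k\in J)$ be given by complex functions that are Lipschitz with constant $\alpha_k\ge0$ in the variable $Z_k$. Put $A=\sum_{k\in I}\alpha_kZ_k$ and $B=\sum_{k\in J}\alpha_kZ_k$. Then*
$$|\operatorname{Cov}(G,H)|\le4|\operatorname{Cov}(A,B)|.$$

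**Proof.** Suppose first that $G$ and $H$ are real. Then $A\pm G$ and $B\pm H$ are nondecreasing functions of disjoint subfamilies. Hence the two numbers
$$\operatorname{Cov}(A+G,B\pm H)+\operatorname{Cov}(A-G,B\mp H)=2\{\operatorname{Cov}(A,B)\pm\operatorname{Cov}(G,H)\}$$
are both nonnegative or both nonpositive. Their product is therefore nonnegative, which gives $|\operatorname{Cov}(G,H)|\le|\operatorname{Cov}(A,B)|$. In the complex case, apply this to the four pairs of real and imaginary parts. $\square$

The second lemma is the only place where the dependence between observations is estimated.

**Lemma 2.** *Assume A1(i), A2 and A3. Let $g_n$ be real functions on $\mathbf R^d\times\mathbf R$ such that $|g_n(x,y)|\le I(\|x-x_0\|\le h)$ and*
$$|g_n(x,y)-g_n(x',y')|\le h^{-2}\sum_{p=1}^d|x_p-x_p'|+h^{-1}|y-y'|.\tag{3.1}$$
*Fix $u\in\mathbf R$ and put $z_j=\exp\{\mathrm iu\,g_n(X_j,Y_j)/b\}$. Then $E(z_1\cdots z_n)-(Ez_1)^n\to0$.*

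**Proof.** Let $P_j=z_1\cdots z_j$, with $P_j=1$ for $j\le0$. Since $EP_j=EP_{j-1}Ez_1+\operatorname{Cov}(P_{j-1},z_j)$ and $|Ez_1|\le1$, induction gives
$$|EP_n-(Ez_1)^n|\le\sum_{j=1}^n|\operatorname{Cov}(P_{j-1},z_j)|.\tag{3.2}$$
Fix $\varepsilon>0$ and let $m=\lceil\varepsilon h^{-d}\rceil$. Since $P_k-P_{k-1}=P_{k-1}(z_k-1)$,
$$\operatorname{Cov}(P_{j-1},z_j)=\operatorname{Cov}(P_{j-m},z_j)+\sum_{\substack{j-m<k<j\\k\ge1}}\operatorname{Cov}\big(P_{k-1}(z_k-1),\,z_j-1\big).\tag{3.3}$$

Consider first the sum in (3.3). We have $|P_{k-1}|=1$ and $|z_k-1|\le|u|K_k/b$. By A1(i) and A2, each of its at most $m-1<\varepsilon h^{-d}$ terms has modulus at most
$$\frac{u^2}{b^2}\big\{E(K_kK_j)+EK_k\,EK_j\big\}\le\frac{Ch^{2d}}{b^2}=\frac{Ch^d}{n}.$$
The sum thus has modulus at most $C\varepsilon/n$.

The remaining term in (3.3) vanishes if $j\le m$. For $j>m$, put $V_k=h^{-2}\sum_pX_{kp}+h^{-1}Y_k$. By (3.1), Lemma 1 applies with $A=|u|(V_1+\dots+V_{j-m})/b$ and $B=|u|V_j/b$. By stationarity and $b^2=nh^d$,
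$$|\operatorname{Cov}(P_{j-m},z_j)|\le\frac{4u^2}{b^2}\sum_{l\ge m}|\operatorname{Cov}(V_1,V_{l+1})|\le\frac{4u^2}{n}\sum_{r=2}^4\sum_{l\ge m}h^{-d-r}c_r(l).$$

For $l\ge m$ we have $h^{-d-r}\le(l/\varepsilon)^{1+r/d}$. Hence (3.2) yields
$$|EP_n-(Ez_1)^n|\le C\varepsilon+4u^2\sum_{r=2}^4\varepsilon^{-1-r/d}\sum_{l\ge m}l^{1+r/d}c_r(l).$$
As $n\to\infty$ we have $m\to\infty$, so the last term tends to zero by (2.1). Since $\varepsilon$ is arbitrary, the lemma follows. $\square$

## 4. Proof of Theorem 1

The bandwidth conditions give $b\to\infty$ and $bh\to0$. Fix $t\in\mathbf R$ and put
$$\theta=\theta(x_0),\qquad y_n=\theta+t/b,\qquad\lambda=L(1)f(x_0),\qquad\mu=2\lambda f(\theta|x_0)\,t,$$
$$\xi_j=K_j\{2I(Y_j\le y_n)-1\},\qquad W_n=\frac1b\sum_{j=1}^n\xi_j .$$
If $N_n\ge1$, then $bW_n=N_n\{2F_n(y_n|x_0)-1\}$. If $N_n=0$, then $W_n=0$. In both cases (1.1) gives
$$\{W_n>0\}\subseteq\{b(\theta_n(x_0)-\theta)\le t\}\subseteq\{W_n\ge0\}.$$
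It therefore suffices to prove that
$$W_n\xrightarrow{d}N(\mu,\lambda).\tag{4.1}$$
Indeed, the probabilities of both outer events then tend to $\Phi(\mu/\sqrt\lambda)=\Phi(t/\sigma)$, where $\Phi$ is the standard normal distribution function.

We first compute the characteristic function of a single term. By A1(ii), $F(\theta|x_0)=\frac12$, and
$$|F(y|x)-F(y|x_0)|\le Ch\qquad\text{for }\|x-x_0\|\le h\text{ and }y\text{ near }\theta.\tag{4.2}$$
Since $bh\to0$, it follows that $b\{2F(y_n|x)-1\}\to2f(\theta|x_0)t$ uniformly over the window. As $f$ is continuous at $x_0$,
$$\frac{nEK_1}{b^2}=h^{-d}\int_{\|x-x_0\|\le h}f(x)\,dx\to\lambda,\qquad
\frac{nE\xi_1}{b}=h^{-d}\int_{\|x-x_0\|\le h}b\{2F(y_n|x)-1\}f(x)\,dx\to\mu .$$
The variable $\xi_1$ takes only the values $0$ and $\pm1$, and $|\xi_1|=K_1$. Hence, for each $u\in\mathbf R$,
$$n\big(Ee^{\mathrm iu\xi_1/b}-1\big)=nEK_1\Big(\cos\frac ub-1\Big)+\mathrm i\,nE\xi_1\sin\frac ub\ \longrightarrow\ \mathrm i\mu u-\frac{\lambda u^2}2 .\tag{4.3}$$

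Next we replace the indicators by Lipschitz functions. Let
$$g_n(x,y)=\min\Big\{1,\frac{(h-\|x-x_0\|)_+}{h^2}\Big\}\cdot\max\Big\{-1,\min\Big\{1,\frac{y_n-y}{h}\Big\}\Big\}.$$
The two factors are bounded by $1$ in modulus and have Lipschitz constants $h^{-2}$ and $h^{-1}$, and the first vanishes outside the window. So $g_n$ satisfies the hypotheses of Lemma 2.

Moreover, $g_n(X_1,Y_1)=\xi_1$ outside the two events
$$\{h-h^2<\|X_1-x_0\|\le h\}\qquad\text{and}\qquad\{K_1=1,\ |Y_1-y_n|<h\}.$$
The first has probability at most $M_1L(1)h^d\{1-(1-h)^d\}\le Ch^{d+1}$. So has the second, since by (4.2) and A1(ii) every $x$ in the window satisfies
$$F(y_n+h|x)-F(y_n-h|x)\le2M_2h+Ch .$$
As $|\xi_1-g_n(X_1,Y_1)|\le2$, we obtain
$$\delta_n:=\frac nb\,E|\xi_1-g_n(X_1,Y_1)|\le\frac{Cnh^{d+1}}b=Cbh\to0.\tag{4.4}$$

Finally, let $z_j$ be as in Lemma 2. The inequality $|e^{\mathrm iv}-e^{\mathrm iw}|\le|v-w|$ gives
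$$\big|Ee^{\mathrm iuW_n}-E(z_1\cdots z_n)\big|\le|u|\delta_n,\qquad n\big|Ez_1-Ee^{\mathrm iu\xi_1/b}\big|\le|u|\delta_n .$$
By the second bound, (4.3) and (4.4), we have $n(Ez_1-1)\to\mathrm i\mu u-\lambda u^2/2$. By the first bound and Lemma 2,
$$Ee^{\mathrm iuW_n}=(Ez_1)^n+o(1)\ \longrightarrow\ \exp\{\mathrm i\mu u-\lambda u^2/2\}.$$
Lévy's continuity theorem now gives (4.1), and the theorem is proved. $\square$

## References

[1] J.-M. Bardet, P. Doukhan, G. Lang, N. Ragache, Dependent Lindeberg central limit theorem and some applications, ESAIM Probab. Stat. 12 (2008) 154–172.

[2] T. Birkel, On the convergence rate in the central limit theorem for associated processes, Ann. Probab. 16 (1988) 1685–1698.

[3] A.V. Bulinski, On the convergence rates in the CLT for positively and negatively dependent random fields, in: I.A. Ibragimov, A.Yu. Zaitsev (Eds.), Probability Theory and Mathematical Statistics, Gordon and Breach, 1996, pp. 3–14.

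[4] C. Coulon-Prieur, P. Doukhan, A triangular central limit theorem under a new weak dependence condition, Statist. Probab. Lett. 47 (2000) 61–68.

[5] L. Douge, Nonparametric regression estimation for quasi-associated Hilbertian processes, arXiv:1805.02422, 2018.

[6] J.D. Esary, F. Proschan, D.W. Walkup, Association of random variables, with applications, Ann. Math. Statist. 38 (1967) 1466–1474.

[7] K. Joag-Dev, F. Proschan, Negative association of random variables, with applications, Ann. Statist. 11 (1983) 286–295.

[8] R. Koenker, G. Bassett, Regression quantiles, Econometrica 46 (1978) 33–50.

[9] Z. Lin, D. Li, Asymptotic normality for $L_1$-norm kernel estimator of conditional median under association dependence, J. Multivariate Anal. 98 (2007) 1214–1230.

[10] E. Masry, Local polynomial fitting under association, J. Multivariate Anal. 86 (2003) 330–359.

[11] M.H. Neumann, A central limit theorem for triangular arrays of weakly dependent random variables, with applications in statistics, ESAIM Probab. Stat. 17 (2013) 120–134.

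[12] C.M. Newman, Normal fluctuations and the FKG inequalities, Comm. Math. Phys. 74 (1980) 119–128.

[13] L.D. Pitt, Positively correlated normal variables are associated, Ann. Probab. 10 (1982) 496–499.

[14] E. Rio, About the Lindeberg method for strongly mixing sequences, ESAIM Probab. Stat. 1 (1995) 35–61.

[15] Y.K. Truong, C.J. Stone, Nonparametric function estimation involving time series, Ann. Statist. 20 (1992) 77–97.

[16] Y. Zhou, H. Liang, Asymptotic normality for $L_1$ norm kernel estimator of conditional median under $\alpha$-mixing dependence, J. Multivariate Anal. 73 (2000) 136–154.
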